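# GRAPH-GUIDED SPARSE LEARNING ON EVERY GRAPH: EXACT BAYES RISK AND A MINIMUM-CUT ALGORITHM FOR PROPORTIONAL GAUSSIAN DESIGNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study sparse regression in which the support follows the prior defined by a graph Laplacian penalty and a positive price per feature. The design is Gaussian, the nonzero coefficients are independent and bounded, the model is known, and the sample size $n$ is proportional to the dimension $d$. The weighted graph is arbitrary. We derive the exact asymptotic mutual information and, outside a countable set of sampling ratios, the exact Bayes risks for estimation and support recovery. These are determined by the global minimizer of a scalar potential. We then give a polynomial-time algorithm, built from minimum cuts, that attains the first critical point of this potential. For random-sign coefficients and expected sparsity $k$, the two points coincide once $n\ge Ck\log^4(ed/k)$, where $C$ depends only on a lower bound for the price. In that range the algorithm computes the posterior inclusion probabilities to any fixed average accuracy, on every graph and at every fixed noise level.

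## 1 INTRODUCTION

A graph on the features often tells us which variables are selected together, while saying nothing about their signs or sizes. Anonymous (n.d.) model this knowledge by a penalty $u^\top Hu$ on the support indicator $u\in\{0,1\}^d$, and solve a Boolean relaxation of the resulting problem. Their experiments show a benefit at small sample sizes, but the sample bound that they prove does not improve with the graph. Two questions remain. How accurately can one learn with a given graph and sample size? Can that accuracy be reached efficiently?

To make these questions precise, we read the penalty as a prior:

$$\Pr(u)\propto \exp(-u^\top Hu),\qquad H=H^\top,\quad H_{ij}\le 0\ \text{ for } i\ne j. \tag{1}$$

The edge set $E$ consists of the pairs with $H_{ij}<0$. The main case is $H=L+\lambda I$, where $L$ is the Laplacian of a graph with nonnegative weights and $\lambda>0$ is the price of a feature. Normalized Laplacians are also of the form (1). We observe $X$ and

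$$y=Xw/\sqrt d+\gamma\zeta,\qquad w_i=u_ib_i. \tag{2}$$

Here $X\in\mathbb R^{n\times d}$ and $\zeta\in\mathbb R^n$ have i.i.d. standard Gaussian entries, $\gamma>0$, and the $b_i$ are i.i.d. from a law $P$ on $[-1,1]\setminus\{0\}$. The variables $u,b,X,\zeta$ are independent, and $H,P,\gamma$ are known. We write $|u|=\sum_iu_i$ and $k=\mathbb E|u|$.

### 1.1 RELATED WORKS

**Models.** Boolean relaxations for sparse learning were developed by Pilanci et al. (2015) and Wang et al. (2023). The prior (1) is a ferromagnetic Ising model, used for variable selection by Cevher et al. (2008) and Li & Zhang (2010). Schniter (2010) proposed message passing for structured supports.

**Exact risk.** For independent coefficients, the formula for the mutual information was proved by Reeves & Pfister (2019) and Barbier et al. (2019). Guo & Verdú (2005) predicted the reduction of regression to denoising. Truong (2023) treats Markov priors with the non-rigorous replica method. The closest rigorous work is Nandy & Sen (2023), where a random graph and the coefficients are generated from the same independent labels. Our graph is arbitrary, and our coefficients may be strongly dependent.

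**Algorithms.** Approximate message passing (AMP) reduces regression to repeated denoising (Bayati & Montanari, 2011). Berthier et al. (2020) allow non-separable denoisers, which must be supplied and must be uniformly Lipschitz. Ma et al. (2019) analyze sliding-window denoisers for lattice priors under a weak-dependence condition. On a general graph, the optimal denoiser is an Ising posterior with fields of both signs. Its mode is a minimum cut (Greig et al., 1989), but approximating its partition function is #BIS-hard in the worst case (Goldberg & Jerrum, 2007). Liu & Yin (2026) approximate such partition functions in time $\exp(\tilde O(d^{1/3}))$. We need polynomial time, but only average accuracy on data from the model.

### 1.2 A MOTIVATING EXAMPLE

Let the $b_i$ be random signs. Then $\mathbb Ew_iw_j=0$ for $i\ne j$, so the edges create no correlation between coefficients. They can still remove most of the uncertainty about the support.

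Take $H=L+\lambda I$ for a disjoint union of cliques of size $r$. In the limit of large edge weights, each clique is selected independently with probability $1/(1+e^{\lambda r})$. The entropy of $w$ is then at most $k(\log2+\lambda+2/r)$, whereas an unstructured support has entropy of order $k\log(d/k)$. Corollary 3.3 shows that efficient computation costs at most twice this entropy in additional samples.

This example is easy because the cliques are independent. Once they are joined by further edges, as in a lattice or a protein interaction network, that independence is lost. Our results continue to hold.

### 1.3 CONTRIBUTIONS

The following results concern (1)–(2) with $n/d\to\alpha\in(0,\infty)$. They require the support size to concentrate, which is automatic for $H=L+\lambda I$ with $\lambda$ bounded away from zero.

1. **Exact risk.** We find the limiting mutual information. For all but countably many $\alpha$, the posterior marginals are distributed as in a denoising problem on the same graph at an explicit signal-to-noise ratio $s_*$ (Theorem 3.1).
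2. **Algorithm.** A constant number of minimum cuts and matrix-vector products matches optimal denoising at an explicit ratio $s_{\rm alg}\le s_*$, to any fixed accuracy (Theorem 3.2).
3. **Optimality on every graph.** For the Laplacian prior with random signs, $s_{\rm alg}=s_*$ whenever $n\ge Ck\log^4(ed/k)$. No condition is placed on degrees, edge weights or the noise level (Theorem 3.4).

The main idea is that, under (1), control of the single statistic $|u|$ controls fluctuations in every direction. Since $|u|$ can be estimated from noisy data, the optimal denoiser is stable on every graph.

## 2 BOOLEAN PROGRAMS FOR GRAPH-GUIDED DENOISING

Section 2.1 introduces the denoising problem. Section 2.2 gives a Boolean program for it, and Section 2.3 states the stability guarantee. Running times count real arithmetic operations, Gaussian draws, and evaluations of the scalar functions $\ell_s,\ell_s'$ below.

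### 2.1 THE DENOISING PROBLEM

Let $B$ be an independent standard Brownian motion in $\mathbb R^d$, and set

$$Y_s=sw+B_s,\qquad m_d(s)=\tfrac1d\,\mathbb E\|w-\mathbb E[w\mid Y_s]\|^2 .$$

Define $\ell_s(x)=\log\int e^{bx-sb^2/2}P(db)$. Both $\ell_s(x)$ and $\ell_s'(x)$ are $1$-Lipschitz in $x$ and $\frac12$-Lipschitz in $s$. Given $Y_s=z$, the law of $u$ is proportional to $e^{-F_{s,z}}$, where

$$F_{s,z}(u)=u^\top Hu-\sum_iu_i\ell_s(z_i).$$

Write $p(s,z)$ for its mean. Then $\mathbb E[w_i\mid Y_s=z]=p_i(s,z)\,\ell_s'(z_i)$.

### 2.2 A LIFTED BOOLEAN PROGRAM

Take a complete $M$-ary tree of depth $T$. Attach independent vectors $\xi_v\sim\mathcal N(0,\tau I_d)$ to its non-root nodes. For a leaf $\omega$, let $\omega_t$ be its ancestor at depth $t$. Each leaf carries a variable $u^\omega\in\{0,1\}^d$, and $\bar u^v$ is the average of these variables below $v$. With $\mathrm{Av}$ denoting the average over leaves, define

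$$\Phi(F)=\max_{(u^\omega)}\ \mathrm{Av}\Big[-F(u^\omega)+\sum_{t=1}^T\Big(\langle u^\omega,\xi_{\omega_t}\rangle-\frac\tau2\|u^\omega-\bar u^{\omega_{t-1}}\|^2\Big)\Big]. \tag{3}$$

The variance below a node is half the average of $\|u^\omega-u^{\omega'}\|^2$ over pairs of leaves below it. It is therefore another Laplacian penalty. For $F=F_{s,z}$, program (3) is a minimum cut (Picard & Ratliff, 1975) on a graph with $O(M^Td)$ nodes and $O(M^T|E|+M^{2T}d)$ edges.

**Theorem 2.1.** *For every $\epsilon\in(0,1]$ there are $\tau,T,M$, depending only on $\epsilon$, such that for every $d$ and every $F:\{0,1\}^d\to\mathbb R$,*

$$|\mathbb E\Phi(F)-\log Z(F)|\le\epsilon d/2,\qquad Z(F)=\sum_ue^{-F(u)} .$$

The proof is in Section A. This tool combines perturbed optimization over replicas (Hazan et al., 2016) with the stochastic control formula for free energy (Boué & Dupuis, 1998) and stochastic localization (Eldan, 2013).

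### 2.3 DENOISING WITH PROVABLE GUARANTEES

The procedure $\mathrm{Cut}_\epsilon(s,z)$ solves (3) with $F=F_{s,z}$ for $\lceil\epsilon^{-2}\rceil$ independent draws of the $\xi_v$. It returns the average of the vectors $\bar u^{\rm root}$. Put

$$K_s=\frac{e^{1/(2s)}}{1-\mathbb E\cos b_1}\ \ge 2 .$$

**Theorem 2.2.** *Let $H$ be as in (1) and let $s>0$. Let $(\hat s,\hat z)\in[0,\infty)\times\mathbb R^d$ have any joint law with $(w,Y_s)$, and set*

$$\Delta=\mathbb E\min\{1,\ |\hat s-s|+2\|\hat z-Y_s\|_1/d\}.$$

*Then, with fresh internal randomness,*

$$\tfrac1d\,\mathbb E\big\|\mathrm{Cut}_\epsilon(\hat s,\hat z)-\mathbb E[u\mid Y_s]\big\|_1\le\epsilon+2K_s\sqrt{\epsilon+\Delta}.$$

The same mechanism rules out jumps in the denoising risk. Functions $\phi$ are applied coordinatewise.

**Lemma 2.3.** *If $\phi$ is measurable and $|\phi-\phi(0)|\le1$ on $[-1,1]$, then*

$$0\le\partial_s\Big(\tfrac1d\,\mathbb E\|\mathbb E[\phi(w)\mid Y_s]\|^2\Big)\le m_d(s)+\frac{\mathbb E\,\mathrm{Var}(|u|\mid Y_s)}{4d}\le1+K_s^2 .$$

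Both statements are proved in Section B.

## 3 THEORETICAL GUARANTEES ON ENSEMBLES OF RANDOM INSTANCES

Fix $P$ and $\gamma$, and let $d\to\infty$ along a sequence of matrices as in (1).

**Assumption A.** We have $n/d\to\alpha\in(0,\infty)$, $|u|/d\to\kappa\in[0,1]$ in probability, and $m_d(s)\to m(s)$ for every $s>0$.

By Lemma 2.3, the last condition always holds along a subsequence, and $m$ is continuous. For $H=L+\lambda I$ with $\lambda\ge\lambda_0>0$, Lemma F.1 gives $\mathrm{Var}|u|=O(d)$. In that case every sequence of weighted graphs has a subsequence satisfying the last two conditions.

Define the potential

$$V_\alpha(s)=\frac12\int_0^sm(r)\,dr+\frac\alpha2\Big(\frac{\gamma^2s}\alpha-1-\log\frac{\gamma^2s}\alpha\Big).$$

Its critical points solve

$$s=\frac{\alpha}{\gamma^2+m(s)} \tag{4}$$

and lie in $J_\alpha=[\alpha/(1+\gamma^2),\alpha/\gamma^2]$. Let $s_{\rm alg}$ be the smallest one. Let $s_*$ be the global minimizer when it is unique. The only term of $V_\alpha$ involving both $\alpha$ and $s$ is $-\frac\alpha2\log s$, so the sets of minimizers are ordered in $\alpha$. Uniqueness therefore holds for all but countably many $\alpha$.

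**Theorem 3.1 (Exact Bayes risk).** *Suppose Assumption A holds.*

*(a) The mutual information satisfies $\frac1dI(w;X,y)\to\min_{s>0}V_\alpha(s)$.*

*(b) If the minimizer $s_*$ is unique, then for every bounded measurable $\phi$ and continuous $g$,*

$$\frac1d\sum_i\mathbb E\,g\big(\mathbb E[\phi(w_i)\mid X,y]\big)-\frac1d\sum_i\mathbb E\,g\big(\mathbb E[\phi(w_i)\mid Y_{s_*}]\big)\to0 .$$

*In particular, the minimum mean squared error per coordinate tends to $m(s_*)$. The minimum expected fraction of misclassified features is $\frac1d\sum_i\mathbb E\min(p_i,1-p_i)+o(1)$, where $p=p(s_*,Y_{s_*})$.*

The proof is in Section D.

**Algorithm.** Start from $\hat w^0=0$ and $\hat s_{-1}=0$. For $t=0,1,\dots$:

1. Orthonormalize the residual $y-X\hat w^t/\sqrt d$ against $v_0,\dots,v_{t-1}$ to obtain $v_t$. Set $v_t=0$ if the residual lies in their span.
2. Compute
$$\hat s_t=\max\Big\{\hat s_{t-1},\ \frac{n/d}{\max(\gamma^2,\ \|y\|^2/n-\|\hat w^t\|^2/d)}\Big\},\qquad \hat z^t=\hat s_t\hat w^t+X^\top\sum_{j\le t}\sqrt{\hat s_j-\hat s_{j-1}}\;v_j .$$
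3. Set $\hat p^{t+1}=\mathrm{Cut}_\epsilon(\hat s_t,\hat z^t)$ and $\hat w^{t+1}_i=\hat p_i^{t+1}\ell'_{\hat s_t}(\hat z^t_i)$.

This is a form of AMP in which orthogonalization replaces the usual derivative correction; compare Montanari & Wu (2024). For fixed $t$ and $\epsilon$, it uses $O(nd)$ operations and $O(1)$ minimum cuts on graphs of size $O(d+|E|)$. Write $(\hat p,\hat w)$ for the output of round $t$.

**Theorem 3.2 (Performance of the algorithm).** *Suppose Assumption A holds. For every $\delta>0$ there are $t$ and $\epsilon$, independent of $d$, with the following property. For all large $d$, the regression and denoising models can be coupled, with the same $w$, so that*

$$\mathbb E\|\hat p-\mathbb E[u\mid Y_{s_{\rm alg}}]\|^2+\mathbb E\|\hat w-\mathbb E[w\mid Y_{s_{\rm alg}}]\|^2\le\delta d .$$

The proof is in Section E.

**Corollary 3.3.** *Suppose Assumption A holds.*

*(a) If $s_{\rm alg}$ is the unique minimizer of $V_\alpha$, then for every $\delta>0$ there are $t,\epsilon$ such that, for all large $d$,*

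$$\mathbb E\|\hat p-\mathbb E[u\mid X,y]\|^2+\mathbb E\|\hat w-\mathbb E[w\mid X,y]\|^2\le\delta d. \tag{5}$$

*(b) Suppose $P$ has finite support, and let $\mathsf h=\limsup\mathrm{Ent}(w)/d$, with entropy in nats. Then $s_{\rm alg}(\alpha+2\mathsf h)\ge\alpha/\gamma^2$, which is at least every minimizer of $V_\alpha$.*

Under (5), selecting any prescribed number of features by the largest $\hat p_i$ gives an expected overlap with the true support within $\sqrt\delta\,d$ of the best possible. This overlap, normalized by the support size, is the recovery accuracy used by Anonymous (n.d.).

For the Laplacian prior we can remove both Assumption A and the condition on the potential.

**Theorem 3.4 (Bayes optimality on every graph).** *Let $P$ be uniform on $\{-1,1\}$ and let $\lambda_0>0$. There is $C=C(\lambda_0)$ with the following property. For all $\alpha,\gamma,\delta>0$ there are $t,\epsilon,d_0$ such that (5) holds for every $d\ge d_0$, every graph on $d$ nodes with nonnegative weights, and $H=L+\lambda I$ with any $\lambda\ge\lambda_0$, provided that*

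$$n=\lceil\alpha d\rceil\ \ge\ Ck\log^4(ed/k).$$

The corollary and the theorem are proved in Section F. Errors are measured per coordinate, so the theorem is informative when $k/d$ is a constant, however small.

## 4 CONCLUSION

For proportional Gaussian designs, the curve $m$ determines the effective noise level of graph-guided regression, both for the Bayes rule and for a minimum-cut algorithm. For Laplacian priors with random signs, the two levels agree on every graph once $n/k$ exceeds a polylogarithm of $d/k$.

The results are asymptotic, and we report no experiments. Our choice of parameters gives $M^T=\exp(O(\epsilon^{-1}\log^2(2/\epsilon)))$ replicas, so the constants are large. We prove no hardness when $s_{\rm alg}<s_*$; such a gap is believed to be inherent already for independent coefficients. Correlated designs, sublinear sparsity and unknown priors are not covered.

# Supplementary Material

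We use two standard sets of facts.

**FKG inequality** (Fortuin et al., 1971). Under any law of the form (1), increasing functions have nonnegative covariance. Linear terms can be absorbed into the diagonal of $H$, so this also covers the denoising posterior and its exponential tilts.

**Gaussian filtering.** Let a bounded vector $U$ be observed through $sU+B_s$, possibly with initial side information, where $B$ is independent of both. Let $a_s$ be its conditional mean at time $s$. Then:

- The innovation $\tilde B_s=sU+B_s-\int_0^sa_r\,dr$ is a Brownian motion in the observation filtration.
- The conditional mean of a bounded function $f(U)$ has differential $\mathrm{Cov}_s(f(U),U)\,d\tilde B_s$.
- The mutual information grows at rate $\frac12\mathbb E\|U-a_s\|^2$ (Guo et al., 2005).

## A PROOF OF THEOREM 2.1

**Upper bound.** Let $\mathcal A=\{0,1/M,\dots,1\}^d$. Define $Q_T(F)$ as the maximum, over all $u^\omega\in\{0,1\}^d$ and $a^v\in\mathcal A$, of

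$$\mathrm{Av}\Big[-F(u^\omega)+\sum_{t=1}^T\Big(\langle u^\omega-a^{\omega_{t-1}},\xi_{\omega_t}\rangle-\frac\tau2\|u^\omega-a^{\omega_{t-1}}\|^2\Big)\Big].$$

We claim that $\mathbb Ee^{Q_T(F)}\le|\mathcal A|^{T/M}Z(F)$ for every $F$. This is clear for $T=0$. For the induction step, put

$$F^{a,\xi}(u)=F(u)-\langle u-a,\xi\rangle+\tfrac\tau2\|u-a\|^2,$$

so that $\mathbb E_\xi Z(F^{a,\xi})=Z(F)$. Splitting at the root gives

$$Q_T(F)=\max_{a\in\mathcal A}\frac1M\sum_{j=1}^MQ^{(j)}_{T-1}(F^{a,\xi_j}),$$

where the summands are independent for fixed $a$. Bounding the maximum by a sum,

$$\mathbb Ee^{MQ_T(F)}\le|\mathcal A|\big(|\mathcal A|^{(T-1)/M}Z(F)\big)^M.$$

Jensen's inequality proves the claim.

Now take an optimizer of (3), and let $a^v$ be a grid point nearest to $\bar u^v$. The two objectives differ by

$$\sum_t\mathrm{Av}\big[\langle a^{\omega_{t-1}},\xi_{\omega_t}\rangle+\tfrac\tau2\|\bar u^{\omega_{t-1}}-a^{\omega_{t-1}}\|^2\big].$$

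At a node $v$, the first term is at most the $\ell_1$ norm of the mean of $\xi$ over the children of $v$. This norm has expectation at most $d\sqrt{\tau/M}$. Hence

$$\mathbb E\Phi(F)\le\log Z(F)+Td\Big(\frac{\log(M+1)}M+\sqrt{\frac\tau M}+\frac\tau{M^2}\Big). \tag{6}$$

**Lower bound.** Let $U$ have law $e^{-F}/Z(F)$. Observe $O_s=sU+B_s$, and put $\mathcal E(s)=\mathbb E\|U-a_s\|^2$. The mean $a_s$ is a Lipschitz function of $O_s$, and $dO_s=a_s\,ds+d\tilde B_s$. Therefore $a_s$ is a function of the innovation path up to time $s$.

Realize each $\xi_v$ as the increment of an independent Brownian segment of duration $\tau$. At each leaf, concatenate the segments on its path to obtain $\tilde B$, and draw $u^\omega$ from the conditional law of $U$ given that path.

All leaves below a node of depth $t$ share the same $a_{t\tau}$. Their empirical variance is at most their mean squared distance to $a_{t\tau}$. Also,

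$$\mathbb E\langle U,\tilde B_{T\tau}\rangle=\int_0^{T\tau}\mathbb E\langle U,U-a_s\rangle\,ds=\int_0^{T\tau}\mathcal E(s)\,ds.$$

The function $\mathcal E$ is nonincreasing and at most $d/4$. Evaluating (3) at our feasible point gives

$$\begin{aligned}\mathbb E\Phi(F)&\ge-\mathbb EF(U)+\int_0^{T\tau}\mathcal E-\frac\tau2\sum_{t=0}^{T-1}\mathcal E(t\tau)\\&\ge-\mathbb EF(U)+I(U;O_{T\tau})-\frac{\tau d}8=\log Z(F)-\mathrm{Ent}(U\mid O_{T\tau})-\frac{\tau d}8 .\end{aligned}$$

Thresholding recovers each $U_i$ with error probability at most $\frac12e^{-T\tau/8}$. Take $\tau=\epsilon$. By Fano's inequality in each coordinate, some $T=O(\epsilon^{-1}\log(2/\epsilon))$ makes the conditional entropy at most $\epsilon d/4$. Finally, some $M$ polynomial in $1/\epsilon$ makes the error in (6) at most $\epsilon d/2$. ∎

## B PROOFS OF THEOREM 2.2 AND LEMMA 2.3

**Estimating the support size.** We have $\mathbb E[\cos(Y_{s,i}/s)\mid w]=e^{-1/(2s)}\cos w_i$. Define

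$$\hat k=\sum_i\frac{1-e^{1/(2s)}\cos(Y_{s,i}/s)}{1-\mathbb E\cos b_1}.$$

Given $u$, the summands are independent, have means $u_i$, and range over intervals of length $2K_s$. A variance bound and Hoeffding's lemma give

$$\mathbb E\,\mathrm{Var}(|u|\mid Y_s)\le K_s^2d,\qquad \mathbb Ee^{\pm\eta(|u|-\hat k)}\le e^{\eta^2K_s^2d/2}. \tag{7}$$

**From one direction to all directions.** Let

$$\Lambda_{s,z}(h)=\log\mathbb E[e^{\langle h,u\rangle}\mid Y_s=z],\qquad D_\eta(z)=\Lambda_{s,z}(\eta\mathbf 1)+\Lambda_{s,z}(-\eta\mathbf 1)\ge0.$$

Subtracting $\hat k$ from $|u|$ does not change $D_\eta$. Jensen's inequality and (7) therefore give

$$\mathbb ED_\eta(Y_s)\le K_s^2\eta^2d. \tag{8}$$

By FKG, the mixed second derivatives of $\Lambda_{s,z}$ are nonnegative, so this function is supermodular. For $h\in\{\pm\eta\}^d$, the coordinatewise maximum and minimum of $h$ and $-h$ are $\pm\eta\mathbf 1$. Hence

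$$\Lambda_{s,z}(h)+\Lambda_{s,z}(-h)\le D_\eta(z).$$

Suppose that a vector $q$ satisfies

$$\langle h,q\rangle\le\Lambda_{s',z'}(h)+\epsilon d\qquad\text{for all }h. \tag{9}$$

The Lipschitz bounds on $\ell$ give $|\Lambda_{s',z'}-\Lambda_{s,z}|\le d|s'-s|+2\|z'-z\|_1$. Jensen's inequality gives $\langle-h,p(s,z)\rangle\le\Lambda_{s,z}(-h)$. Choose $h\in\{\pm\eta\}^d$ with the signs of $q-p(s,z)$ and add these inequalities:

$$\eta\|q-p(s,z)\|_1\le D_\eta(z)+\epsilon d+d|s'-s|+2\|z'-z\|_1. \tag{10}$$

**Proof of Theorem 2.2.** Fix an input $(s',z')$ and let $q=\mathbb E\bar u^{\rm root}$. For $F=F_{s',z'}$ and every $h$,

$$\Phi(F-\langle h,\cdot\rangle)\ge\Phi(F)+\langle h,\bar u^{\rm root}\rangle.$$

Taking expectations and applying Theorem 2.1 twice proves (9). The output of $\mathrm{Cut}_\epsilon$ has expected $\ell_1$ distance at most $\epsilon d$ from $q$.

Apply (10) with $(s',z')=(\hat s,\hat z)$ and $z=Y_s$. Since $\|q-p\|_1\le d$ always, the input error can be truncated when $\eta\le1$. By (8),

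$$\tfrac1d\mathbb E\|q-p(s,Y_s)\|_1\le K_s^2\eta+(\epsilon+\Delta)/\eta .$$

Take $\eta=\sqrt{\epsilon+\Delta}/K_s\le1$. ∎

**Proof of Lemma 2.3.** By filtering, the derivative equals $\frac1d\mathbb E\|\mathrm{Cov}(\phi(w),w\mid Y_s)\|_F^2$. The diagonal entries contribute at most $m_d(s)$.

Given $(u,Y_s)$, the coordinates of $w$ are independent. An off-diagonal entry is therefore $C_{ij}=\mathrm{Cov}(u_i,u_j\mid Y_s)$ times a factor in $[-1,1]$. By FKG, $0\le C_{ij}\le1/4$, so

$$\sum_{i\ne j}C_{ij}^2\le\tfrac14\mathrm{Var}(|u|\mid Y_s).$$

Now use (7). ∎

## C TWO AUXILIARY LEMMAS

Write a sample point as $x=(u,\beta,G)$. Here $\beta_1,\dots,\beta_d$ are independent variables, with $\beta_i$ containing $b_i$, and $G$ is a standard Gaussian vector of any dimension. The three parts are independent. Put

$$\mathrm{dist}(x,x')=\frac{\|u-u'\|_1+\#\{i:\beta_i\ne\beta_i'\}}d+\frac{\|G-G'\|}{\sqrt d}.$$

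Call a sequence of functions $f_d$ *tame* if it has the following property. For each $\eta>0$ there is $C_\eta$ such that, for all large $d$, any two points of some event of probability at least $1-\eta$ satisfy

$$|f_d(x)-f_d(x')|\le\eta+C_\eta\,\mathrm{dist}(x,x').$$

**Lemma C.1.** *If $\mathrm{Var}|u|=o(d^2)$ and $f_d$ is tame and uniformly integrable, then $\mathbb E|f_d-\mathbb Ef_d|\to0$.*

*Proof.* If $g(u)$ is $1$-Lipschitz in $\ell_1$, then $|u|+g$ and $|u|-g$ are increasing. FKG gives $\mathrm{Var}\,g\le\mathrm{Var}|u|$, an observation of Newman (1980).

Define $\tilde f(x)=\inf_{x'}\{f_d(x')+C_\eta\mathrm{dist}(x,x')\}$, with $x'$ ranging over the good event. This function is universally measurable and $C_\eta$-Lipschitz, and it is within $\eta$ of $f_d$ on that event. The Efron–Stein and Gaussian Poincaré inequalities give

$$\mathrm{Var}\tilde f\le C_\eta^2\big(\mathrm{Var}|u|/d^2+2/d\big)\to0.$$

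Since $\eta$ is arbitrary, the difference of two independent copies of $f_d$ tends to zero in probability. Uniform integrability finishes the proof. ∎

The next lemma is the conditioning argument of Bolthausen (2014) and Bayati & Montanari (2011).

**Lemma C.2.** *Let $W$ be a standard Gaussian matrix with $n$ rows, independent of a $\sigma$-field $\mathcal F_0$. Let $(o_t)$ and $(v_t)$ be the Gram–Schmidt sequences of $(\theta_t)$ and $(W\theta_t)$, with dependent vectors replaced by zero. Suppose $\theta_t$ is determined by $\mathcal F_0$ and $(W\theta_j,W^\top v_j)_{j<t}$. Then, on an enlarged space, there are i.i.d. standard Gaussian vectors $g_t$, independent of $\mathcal F_0$, such that for fixed $t$ and $n\to\infty$,*

$$\mathbf 1\{o_t\ne0\}\,\|W^\top v_t-\sqrt n\,o_t-g_t\|=O_P(1).$$

*Proof.* Let $\Pi_t$ and $\Pi_t'$ project onto the orthogonal complements of $(v_j)_{j<t}$ and $(o_j)_{j<t}$. Each revealed quantity is a linear measurement of $W$ chosen from the earlier ones. Hence, given the past, $\Pi_tW\Pi_t'$ is a standard Gaussian matrix between these two subspaces. Moreover, $\Pi_tW=\Pi_tW\Pi_t'$, because each earlier $Wo_j$ lies in the span of $v_0,\dots,v_{t-1}$.

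If $o_t\neq0$, it follows that $v_t=\Pi_tWo_t/\|\Pi_tWo_t\|$ and

$$W^\top v_t=\|\Pi_tWo_t\|\,o_t+\Pi'_{t+1}W^\top v_t .$$

The squared norm is chi-squared with between $n-t$ and $n$ degrees of freedom. Given the past and $Wo_t$, the last term is $\mathcal N(0,\Pi'_{t+1})$. Add an independent $\mathcal N(0,I-\Pi'_{t+1})$ vector, which has norm $O_P(1)$, to obtain $g_t$. If $o_t=0$, draw $g_t$ afresh. In both cases $g_t$ is standard Gaussian given the past. ∎

## D PROOF OF THEOREM 3.1

We add rows one at a time, as in Reeves & Pfister (2019), and integrate the resulting inequalities by a Hamilton–Jacobi comparison in the spirit of Mourrat (2021). To identify the marginals we add sparse side information, a device used by Montanari (2008).

Fix a measurable $\phi$ with $|\phi|\le1/2$ and a rate $\nu\in[0,1]$. Independently for each $i$, let $\mathcal S_i=0$ with probability $1-\nu$. Otherwise let $\mathcal S_i$ be a sign with conditional mean $\phi(w_i)$.

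Let $\mathcal D_{j,s}$ consist of the first $j$ samples, the path $(Y_r)_{r\le s}$, and $\mathcal S$. With $x_j$ the $j$th row of $X$, define

$$f(j,s)=\tfrac1dI(w;\mathcal D_{j,s}),\qquad \mathsf m(j,s)=\tfrac1d\mathbb E\|w-\mathbb E[w\mid\mathcal D_{j,s}]\|^2,$$

$$\iota(j,s)=I(w;y_{j+1}\mid x_{j+1},\mathcal D_{j,s}),\qquad \Gamma(\mu)=\tfrac12\log(1+\mu/\gamma^2).$$

Then $\partial_sf=\mathsf m/2$ and $f(j+1,s)-f(j,s)=\iota(j,s)/d$. The function $\mathsf m\in[0,1]$ is nonincreasing in both arguments. The function $\iota$ is nonincreasing in $s$, because conditioning reduces the entropy of $y_{j+1}$.

### D.1 THE INFORMATION IN ONE ROW

**Lemma D.1.** *For fixed $\delta,\bar s>0$, uniformly over $j\le n$ and $s\le\bar s$,*

$$\Gamma(\mathsf m(j,s+\delta))-o(1)\le\iota(j,s)\le\Gamma(\mathsf m(j,s)).$$

*Proof.* The upper bound holds because the Gaussian law maximizes entropy at a given variance. For the lower bound, consider the normalizing constant of the posterior,

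$$Z_{j,s}=\mathbb E_{w'}\Big[\exp\Big(-\sum_{l\le j}\frac{(y_l-\langle x_l,w'\rangle/\sqrt d)^2}{2\gamma^2}+\langle w',Y_s\rangle-\frac s2\|w'\|^2\Big)\prod_i(1+\mathcal S_i\phi(w_i'))\Big],$$

where $w'$ follows the prior. Put the randomness of $\mathcal S_i$ into $\beta_i$, and let $G$ collect $X$, $\zeta$ and the standardized $B_s$.

With probability tending to one, $\|X\|_{\rm op}+\|\zeta\|\le C\sqrt d$. Between two points of this event, the logarithm of the integrand changes by at most $C'd(\mathrm{dist}+\sqrt{\mathrm{dist}})$, uniformly in $w'$. So $d^{-1}\log Z_{j,s}$ is tame. It is also bounded in $L^2$. Lemma C.1, applied along arbitrary sequences $(j,s)$, gives

$$\omega_d:=\sup_{j\le n,\ s\le\bar s+\delta}\tfrac1d\mathbb E|\log Z_{j,s}-\mathbb E\log Z_{j,s}|\to0 .$$

Choose integers $N\to\infty$ so slowly that $h=\delta/(2N)$ satisfies $\omega_d/h\to0$ and $hd\to\infty$. Consider any sequence $(j,s)$, and split $[s,s+\delta]$ into $N$ equal intervals. On one of them $\mathsf m(j,\cdot)$ falls by at most $1/N$. Pick $r$ in its first half with $-\partial_s\mathsf m(j,r)\le1/h$.

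Let $\bar w_r$ and $\Sigma$ be the posterior mean and covariance given $\mathcal D_{j,r}$. By filtering, $\mathbb E\|\Sigma\|_F^2\le d/h=o(d^2)$. Itô's formula gives

$$\log Z_{j,r+h}-\log Z_{j,r}=\int_r^{r+h}\langle\bar w_t,d\tilde B_t\rangle+\frac12\int_r^{r+h}\|\bar w_t\|^2dt .$$

The first integral has $L^2$ norm at most $\sqrt{hd}$. In the second, $\mathbb E\|\bar w_t-\bar w_r\|^2\le d/N$. Dividing by $hd$ shows that $\|\bar w_r\|^2/d$ concentrates at its mean.

Let $e=w-\bar w_r$, and let $e'$ be a conditionally independent copy. Both $\mathbb E\langle e,e'\rangle^2=\mathbb E\|\Sigma\|_F^2$ and $\mathbb E\langle e,\bar w_r\rangle^2\le d\,\mathbb E\|\Sigma\|_F$ are $o(d^2)$. Pass to a subsequence on which $\mathsf m(j,r)\to\mu$. Since $\|w\|^2/d$ concentrates, we obtain

$$\|e\|^2/d\to\mu,\qquad\|e-e'\|^2/d\to2\mu\qquad\text{in probability.}$$

Write $\varphi_v$ for the $\mathcal N(0,v)$ density. Let $q$ be the density of $y_{j+1}-\langle x_{j+1},\bar w_r\rangle/\sqrt d$ given $(x_{j+1},\mathcal D_{j,r})$. Gaussian integration gives

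$$\mathbb E\|q-\varphi_{\gamma^2+\mu}\|_{L^2}^2=\mathbb E\varphi_{2\gamma^2+\|e-e'\|^2/d}(0)-2\mathbb E\varphi_{2\gamma^2+\mu+\|e\|^2/d}(0)+\varphi_{2\gamma^2+2\mu}(0)\to0 .$$

We have $\iota(j,r)=\mathbb E\int q\log(\varphi_{\gamma^2}(0)/q)-\frac12$. The integrand is nonnegative, since $q\le\varphi_{\gamma^2}(0)$. Fatou's lemma yields $\liminf\iota(j,r)\ge\Gamma(\mu)$. Finally, $\iota(j,s)\ge\iota(j,r)$ and $\mathsf m(j,r)\ge\mathsf m(j,s+\delta)$. ∎

### D.2 THE MUTUAL INFORMATION

Let $c_a(s)=\max_{0\le\mu\le1}\{a\Gamma(\mu)-s\mu/2\}$. The maximizer is $\mu_a(s)=\min\{1,(a/s-\gamma^2)_+\}$. We prove

$$f(n,0)=\min_{s\ge0}\{f(0,s)+c_\alpha(s)\}+o(1). \tag{11}$$

The function $c_\alpha$ has slope $-1/2$ to the left of $J_\alpha$ and vanishes to its right, so the minimum is attained in $J_\alpha$. There, $c_\alpha$ equals the second term of $V_\alpha$. Thus (11) with $\nu=0$ proves part (a).

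**Upper bound.** Fix $s\in J_\alpha$ and $\delta>0$. Let $h=s/n$ and $r_j=r+(n-j)h$, with $r$ uniform on $[0,\delta]$. Lemma D.1 gives

$$\begin{aligned}f(j+1,r_{j+1})-f(j,r_j)&\le\tfrac1d\Gamma(\mathsf m(j,r_{j+1}))-\tfrac h2\mathsf m(j,r_j)\\&\le\tfrac1nc_{n/d}(s)+\tfrac h2\big[\mathsf m(j,r_{j+1})-\mathsf m(j,r_j)\big].\end{aligned}$$

The bracket has mean at most $h/\delta$. Summing over $j$ and averaging over $r$,

$$f(n,0)\le f(0,s)+c_{n/d}(s)+\delta/2+sh/(2\delta).$$

Let $d\to\infty$ and then $\delta\to0$. The errors are uniform over $s\in J_\alpha$.

**Lower bound.** Fix $\eta>0$ and $\delta\in(0,1)$. Put

$$a_j=\eta+(n-j)/d,\qquad g_j=\min_{s\ge0}\{f(j,s)+c_{a_j}(s)\}.$$

Choose a minimizer $r_j\le a_j/\gamma^2$, and let $\mu=\mu_{a_j}(r_j)$. On $\{a\ge\eta\}$, the map $\mu_a(s)$ is Lipschitz in each argument with a constant $C=C(\eta,\gamma)$. Also, $\partial_sc_a=-\mu_a/2$ and $\partial_ac_a=\Gamma(\mu_a)$.

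Comparing the minimizer $r_j$ with $r_j+\sqrt\delta$ gives

$$\sqrt\delta\,(\mu-C\sqrt\delta)\le\int_{r_j}^{r_j+\sqrt\delta}\mathsf m(j,s)\,ds\le\delta+\sqrt\delta\,\mathsf m(j,r_j+\delta).$$

Hence $\mathsf m(j-1,r_j+\delta)\ge\mu-(C+1)\sqrt\delta$. Use $r_j$ as a test point for $g_{j-1}$ and apply Lemma D.1:

$$d(g_j-g_{j-1})\ge\iota(j-1,r_j)-\Gamma(\mu+C/d)\ge-\frac{(C+1)\sqrt\delta}{2\gamma^2}-o(1).$$

Sum over $j$. At one end, $g_n\le f(n,0)+\eta\Gamma(1)$. At the other, $g_0$ is at least the minimum in (11), since $a_0\ge\alpha$ for large $d$. Letting $d\to\infty$, then $\delta\to0$, then $\eta\to0$ proves (11).

### D.3 THE POSTERIOR MARGINALS

For $|x|\le1/2$, let

$$\Psi(x)=\sum_{l\ge1}\frac{x^{2l}}{2l(2l-1)}=\max_{|\theta|\le1}\{\theta x-\log\cosh\theta\}.$$

A sign with mean $x$ has entropy $\log2-\Psi(x)$. For data $\mathcal D$, define

$$R(\mathcal D)=\frac1d\sum_i\mathbb E\Psi(\mathbb E[\phi(w_i)\mid\mathcal D]).$$

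Equivalently, $R(\mathcal D)$ is the maximum of $\frac1d\sum_i\mathbb E[\theta_i\phi(w_i)-\log\cosh\theta_i]$ over $\mathcal D$-measurable $\theta\in[-1,1]^d$.

All data below are independent of $\mathcal S$ given $w$. The chain rule over $\mathcal S_1,\dots,\mathcal S_d$ and Jensen's inequality give, for $\nu>0$,

$$R(\mathcal D)\le R_\nu(\mathcal D):=R(w)-\frac{I(w;\mathcal S\mid\mathcal D)}{\nu d}\le R(\mathcal D,\mathcal S). \tag{12}$$

The next lemma says that a little fresh data can replace the side information.

**Lemma D.2.** *Suppose $\mathcal D'$ determines $\mathcal D$ and a vector $\hat z$ with $\|\hat z-w-\sigma g\|=o_P(\sqrt d)$. Here $\sigma$ is fixed, and $g$ is standard Gaussian and independent of $(w,\mathcal D,\mathcal S)$. Then*

$$\limsup_{\nu\to0}\limsup_{d\to\infty}\,[R(\mathcal D,\mathcal S)-R(\mathcal D')]\le0.$$

*Proof.* Fix $\eta>0$. Choose a trigonometric polynomial $\tilde\phi$ within $\eta$ of $\phi$ in $L^1(P+\delta_0)$. Rescaling its Fourier coefficients gives a trigonometric polynomial $\psi$ with $\mathbb E\psi(a+\sigma g_1)=\tilde\phi(a)$ for all $a$.

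Let $A=\{i:\mathcal S_i\ne0\}$. Given $(\mathcal D,A)$, the optimal $\theta$ for $(\mathcal D,\mathcal S)$ belongs to a list of $2^{|A|}$ vectors. Select the member that maximizes $\sum_i[\theta_i\psi(\hat z_i)-\log\cosh\theta_i]$. The function $\psi$ is bounded and Lipschitz, so Hoeffding's maximal inequality bounds the loss in objective by

$$\tfrac2d\,\mathbb E\max_{\theta\text{ in the list}}|\langle\theta,\psi(\hat z)-\phi(w)\rangle|\le2\eta+C_\psi\sqrt\nu+o(1).$$

The selected vector depends only on $(\mathcal D',A)$, and $A$ is independent of $(w,\mathcal D')$. Its objective is therefore at most $R(\mathcal D')$. Let $\nu\to0$ and then $\eta\to0$. ∎

Let $\mathcal D_{n'}$ denote the first $n'$ samples, where $n'/d\to\alpha'$. Subtracting (11) without side information from (11) with it gives

$$-\nu R_\nu(\mathcal D_{n'})=\min_{s\in J_{\alpha'}}\{V_{\alpha'}(s)-\nu R_\nu(Y_s)\}-\min_{s\in J_{\alpha'}}V_{\alpha'}(s)+o(1).$$

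Fix $\eta\in(0,s_*)$. Since $0\le R_\nu\le1$ and $s_*$ is unique, both minima are attained within $\eta$ of $s_*$ when $\nu$ and $|\alpha'-\alpha|$ are small. By (12),

$$R(Y_{s_*-\eta})-o(1)\le R_\nu(\mathcal D_{n'})\le R(Y_{s_*+\eta},\mathcal S)+o(1). \tag{13}$$

First take $n'=n$. Apply Lemma D.2 to $\mathcal D=Y_{s_*+\eta}$ and $\hat z=(Y_{s_*+2\eta}-Y_{s_*+\eta})/\eta$. Since $Y_{s_*+2\eta}$ is sufficient for this pair, (12) and (13) give

$$R(X,y)\le R(Y_{s_*+2\eta})+o(1).$$

Next take $\alpha'$ slightly below $\alpha$, and let $(X'',y'')$ be the remaining samples. Put $\rho=\kappa\mathbb Eb_1^2$. Lemma C.2, with $W=[X'',\zeta'']$ and $\theta_0=(w/\sqrt d,\gamma)$, gives

$$X''^\top y''/\|y''\|=\sqrt{(\alpha-\alpha')/(\gamma^2+\rho)}\;w+g+o_P(\sqrt d).$$

So Lemma D.2 applies with $\mathcal D=\mathcal D_{n'}$ and $\mathcal D'=(X,y)$. Together with (12) and (13), it gives

$$R(X,y)\ge R(Y_{s_*-\eta})-o(1).$$

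By Lemma 2.3, the maps $s\mapsto R(Y_s)$ are equicontinuous near $s_*$. Letting $\eta\to0$ shows that $R(X,y)-R(Y_{s_*})\to0$.

To finish, rescale and shift the given $\phi$ to take values in $[0,1/2]$. Consider the laws of the two conditional means at a uniformly random coordinate, and pass to a subsequence on which both converge. Applying the last conclusion to $a\phi$ shows that the two limits give the same integral of $\Psi(ax)$ for every $a\in[0,1]$. Their even moments therefore agree. These moments determine a law on $[0,1/2]$, which proves part (b). The two risk formulas follow by taking $\phi(x)=x$, $g(x)=x^2$ and $\phi(x)=\mathbf 1\{x\ne0\}$, $g(x)=\min(x,1-x)$. ∎

## E PROOF OF THEOREM 3.2

**Overlaps.** Write $\bar w_s=\mathbb E[w\mid Y_s]$ and $\rho=\kappa\mathbb Eb_1^2$. The vector $q=p(s,z')$ satisfies (9) with $s'=s$ and $\epsilon=0$. By (8), the event $D_\eta(Y_s)\le K_s^2\eta^{3/2}d$ has probability at least $1-\sqrt\eta$. On this event, (10) gives, for every $z'$,

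$$\|p(s,z')-p(s,Y_s)\|_1\le K_s^2\sqrt\eta\,d+\tfrac2\eta\|z'-Y_s\|_1 .$$

Hence all inner products among $w,\bar w_s,\bar w_{s'}$, divided by $d$, are tame. By Lemma C.1, for $0<s\le s'$ and in probability,

$$\tfrac1d\langle w,w-\bar w_{s'}\rangle\to m(s'),\quad\tfrac1d\langle w-\bar w_s,w-\bar w_{s'}\rangle\to m(s'),\quad\tfrac1d\|\bar w_s\|^2\to\rho-m(s). \tag{14}$$

**The coupling.** Put

$$s_{-1}=0,\qquad s_0=\frac\alpha{\gamma^2+\rho},\qquad s_{t+1}=\frac\alpha{\gamma^2+m(s_t)}\quad(t\ge0).$$

The function $m\le\rho$ is continuous and nonincreasing, so $s_t\uparrow s_{\rm alg}$.

Apply Lemma C.2 with $W=[X,\zeta]$ and $\theta_t=((w-\hat w^t)/\sqrt d,\gamma)$. Let $\mathcal F_0$ be generated by $w$ and the internal randomness of the algorithm. The vectors $W\theta_t$ are the residuals, so the $v_t$ of the lemma are those of the algorithm. Keeping the first $d$ coordinates of each $g_j$, define

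$$Y^t=s_tw+\sum_{j\le t}\sqrt{s_j-s_{j-1}}\,g_j .$$

Jointly with $w$, these vectors have the law of $(Y_{s_t})_t$.

Let $\epsilon=\epsilon_d$ be any sequence tending to zero. We prove by induction that, for every fixed $t$,

$$\hat s_t\to s_t\ \text{ in probability},\qquad\|\hat z^t-Y^t\|=o_P(\sqrt d). \tag{15}$$

By Theorem 2.2, boundedness and the Lipschitz bounds on $\ell'$, statement (15) implies

$$\mathbb E\|\hat p^{t+1}-\mathbb E[u\mid Y^t]\|^2+\mathbb E\|\hat w^{t+1}-\mathbb E[w\mid Y^t]\|^2=o(d). \tag{16}$$

**Induction.** Assume (15) at all indices below $t$; for $t=0$ there is nothing to assume. We have $\|w\|^2/d\to\rho$ and $\|y\|^2/n\to\gamma^2+\rho$. Together with (14) and (16), these give

$$\hat s_t\to s_t,\qquad\langle\theta_j,\theta_l\rangle\to\alpha/s_l\quad(j\le l\le t).$$

Set $\chi_j=(s_j\theta_j-s_{j-1}\theta_{j-1})/\sqrt\alpha$, where terms multiplied by $s_{-1}$ are zero. Then

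$$\langle\chi_j,\chi_l\rangle\to(s_j-s_{j-1})\mathbf 1\{j=l\}.$$

We claim that $\|\sqrt{s_j-s_{j-1}}\,o_j-\chi_j\|\to0$ for $j\le t$. If $s_j=s_{j-1}$, both terms vanish in the limit. Otherwise all earlier increments are positive too, since the recursion stays constant once it repeats. The Gram matrix of $\chi_0,\dots,\chi_j$ then has a nonsingular diagonal limit. These vectors have the same Gram–Schmidt sequence as the $\theta$'s, so the claim follows, and $o_j\ne0$ with probability tending to one.

Lemma C.2 and $\|X\|_{\rm op}=O_P(\sqrt d)$ now give

$$\sqrt{\hat s_j-\hat s_{j-1}}\,X^\top v_j=s_j(w-\hat w^j)-s_{j-1}(w-\hat w^{j-1})+\sqrt{s_j-s_{j-1}}\,g_j+o_P(\sqrt d).$$

Summing over $j\le t$ and adding $\hat s_t\hat w^t$ proves (15).

**Conclusion.** Extend $Y^t$ to $Y_{s_{\rm alg}}$ using independent Brownian noise. By Lemma 2.3 and the martingale property, each of the two conditional means moves by at most $(1+K_{s_0}^2)(s_{\rm alg}-s_t)d$ in expected squared norm. Choose $t$ to make this at most $\delta d/8$.

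For this $t$, some fixed $\epsilon$ makes the left side of (16) at most $\delta d/4$ for all large $d$. Otherwise a sequence $\epsilon_d\to0$ would violate (16). The inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$ finishes the proof. ∎

## F PROOFS OF COROLLARY 3.3 AND THEOREM 3.4

**Proof of Corollary 3.3.** The outputs depend only on $(X,y)$ and independent randomness. Hence

$$\mathbb E\|\hat p-\mathbb E[u\mid X,y]\|^2=\mathbb E\|\hat p-u\|^2-\mathbb E\|\mathbb E[u\mid X,y]-u\|^2,$$

and likewise for $w$. Fix $t$ and let $\epsilon_d\to0$. By (16) and Theorem 3.1(b), the two terms on the right are, up to $o(d)$, the optimal denoising risks at $s_t$ and at $s_*=s_{\rm alg}$. Lemma 2.3 gives

$$\limsup_{d\to\infty}\ \tfrac1d\big[\text{left side of (5)}\big]\le2(1+K_{s_0}^2)(s_{\rm alg}-s_t). \tag{17}$$

Choosing $t$ and then a fixed $\epsilon$, as in Section E, proves (a).

For (b), monotonicity and filtering give $s\,m(s)\le\int_0^sm\le2\mathsf h$. At sampling ratio $\alpha+2\mathsf h$, every solution of (4) therefore satisfies $\gamma^2s=\alpha+2\mathsf h-s\,m(s)\ge\alpha$. ∎

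**Lemma F.1.** *If $H=L+\lambda I$ with $\lambda\ge\lambda_0>0$, then $\mathrm{Var}|u|\le C_1k\log^2(ed/k)$, where $C_1$ depends only on $\lambda_0$.*

*Proof.* The theorem of Lee & Yang (1952) states that all $d$ zeros $z_j$ of $\mathcal Z(z)=\sum_uz^{|u|}e^{-u^\top Lu}$ lie on the unit circle. For $|z|<1$, it follows that

$$g(z):=\frac{z\mathcal Z'(z)}{d\,\mathcal Z(z)}=\frac1d\sum_j\frac z{z-z_j}=\sum_{r\ge1}a_rz^r,\qquad|a_r|\le1 .$$

Let $z_0=e^{-\lambda}$ and $\kappa_d=k/d$. On $[0,z_0]$, the function $g$ increases from $0$ to $\kappa_d$. Also, $z_0g'(z_0)=\mathrm{Var}|u|/d$.

Choose $N\le C(\lambda_0)\log(e/\kappa_d)$ with $\sum_{r>N}re^{-\lambda_0r}\le\kappa_d$. The degree-$N$ truncation $g_N$ then satisfies $|g_N|\le2\kappa_d$ on $[0,z_0]$. Markov's inequality for polynomials gives

$$z_0|g_N'(z_0)|\le2N^2\max_{[0,z_0]}|g_N|\le4N^2\kappa_d.$$

The remaining terms contribute at most $\kappa_d$ to $z_0g'(z_0)$. ∎

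**Proof of Theorem 3.4.** Put $\kappa_d=k/d$ and $\bar s=16\log(e/\kappa_d)$. We bound $s^2|m_d'(s)|$ in two ranges.

For $s\le\bar s$, use $m_d\le\kappa_d$ and $\mathbb E\,\mathrm{Var}(|u|\mid Y_s)\le\mathrm{Var}|u|$. Lemmas 2.3 and F.1 give

$$s^2|m_d'(s)|\le\bar s^2\kappa_d\big(1+C_1\log^2(e/\kappa_d)\big).$$

For $s\ge\bar s$, round $Y_{s,i}/s$ to the nearest point of $\{-1,0,1\}$. This errs with probability at most $e^{-s/8}\le1/4$, so $m_d(s)\le4e^{-s/8}$.

Let $\hat u_i$ indicate that the rounded value is nonzero, and let $q_a=\Pr(\hat u_i\ne a\mid u_i=a)$. Given $u$, the variables $(\hat u_i-q_0)/(1-q_0-q_1)$ are independent, with means $u_i$ and variances at most $4e^{-s/8}$. Thus $\mathbb E\,\mathrm{Var}(|u|\mid Y_s)\le4de^{-s/8}$. Since $s^2e^{-s/8}$ decreases for $s\ge16$, Lemma 2.3 gives

$$s^2|m_d'(s)|\le5s^2e^{-s/8}\le5\bar s^2\kappa_d .$$

Together, the two bounds show that $v\mapsto m_d(1/v)$ is Lipschitz with constant $C_2\kappa_d\log^4(e/\kappa_d)$, where $C_2=C_2(\lambda_0)$. Set $C=2C_2$.

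Consider any sequence of instances that satisfies the hypothesis of the theorem and Assumption A. The map $v\mapsto(\gamma^2+m(1/v))/\alpha$ is then a contraction with factor $1/2$. So (4) has exactly one solution, which is the unique minimizer of $V_\alpha$. Moreover, $|1/s_t-1/s_{\rm alg}|\le2^{-t}/\alpha$, and hence

$$s_{\rm alg}-s_t\le2^{-t}\alpha/\gamma^4.$$

Since $s_0\ge\alpha/(1+\gamma^2)$, we can choose $t$, depending only on $\alpha,\gamma,\delta$, so that the right side of (17) is at most $\delta/2$.

Suppose no pair $(\epsilon,d_0)$ works for this $t$. Then there are instances with $d\to\infty$ and $\epsilon_d\to0$ that satisfy the hypothesis and violate (5). By Lemmas 2.3 and F.1, a subsequence satisfies Assumption A. This contradicts (17). ∎
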